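\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}

\title{Computational limits of exact tests of\\ toric homogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneity of a Markov chain can be tested exactly by conditioning on the initial frequencies and the transition counts. Takemura and Hara gave Markov bases for this test for two states and for paths of length three. We ask whether any polynomial-time procedure can handle longer paths when the number of states grows. For length three the conditional distribution can be sampled approximately in polynomial time. For every fixed length of at least four we prove the following.
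i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time test which keeps its level on all fibers has nearly trivial power against some chains which the conditional $\chi^2$ and likelihood ratio tests detect.
ii) Under the learning with errors assumption, no fixed polynomial increase of the sample size repairs this loss.
iii) Under the same assumption, the exact $p$-value cannot be approximated in polynomial time even for data drawn from a known homogeneous chain, with a non-stationary initial distribution.
\end{abstract}

\section{Introduction}

Suppose that we observe $N$ independent paths $\omega=(s_1,\dots,s_T)$ of a Markov chain with $S$ states. Let $H_1$ denote the set of all such chains, where the transition matrix may depend on time, and let $H_0$ denote the set of homogeneous ones. Between them lies the toric homogeneous Markov chain (THMC) model
\[
\bar H_0:\quad p(\omega)\propto\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
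\]
with free nonnegative parameters. Takemura and Hara \cite{TH} proposed to test homogeneity by a conditional test of $\bar H_0$ against $H_1$, computed by the Markov chain Monte Carlo method of Diaconis and Sturmfels \cite{DS}. They obtained the necessary Markov bases for $S=2$ and for $T=3$, and asked for an extension to general $S$ and $T$. Later papers treat variants of the model with two or three states (Hara and Takemura \cite{HT}, Haws et al.\ \cite{HMTY}, Nor\'en \cite{Noren}).

In this paper we show that, under standard complexity assumptions, $T=3$ is the largest length for which the test can be performed in polynomial time for arbitrary $S$. A complicated Markov basis would not prove this. The complicated moves might matter only for data which are never observed. One might also change the test statistic, or use only some of the moves, since by Besag and Clifford \cite{BC} even a disconnected chain gives a valid test. We therefore consider \emph{all} polynomial-time tests with conditional level $\alpha$, and data which are \emph{sampled} from a Markov chain.

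Fix $T\ge4$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, each such test has power close to $\alpha$ against some chains for which the conditional $\chi^2$ test has power close to one (Theorem \ref{thm:np}). Under the learning with errors (LWE) assumption of Regev \cite{Regev}, for each fixed $\nu\ge11$ there is a random chain which the conditional $\chi^2$ test detects from $S^{11}$ paths, and which no such test detects from $S^\nu$ paths (Theorem \ref{thm:power}). Under the LWE assumption the difficulty is also present under $H_0$. There is a random homogeneous chain for which the exact $p$-value is asymptotically uniform, while every polynomial-time algorithm almost always fails to find a second table with the observed sufficient statistic (Theorem \ref{thm:null}).

The closest earlier results concern three-way tables with fixed line sums. Irving and Jerrum \cite{IJ} proved that the existence of such a table is NP-complete. De Loera and Onn \cite{DO1,DO2} showed that tables with three layers represent all bounded integer programs and have arbitrarily complicated Markov bases. We borrow from them the use of three layers and of binary expansions. These are worst-case results on specially chosen margins, and they do not address sampled data or power. McCormack \cite{McC} studies the sample size at which unbiased tests exist, with no restriction on computation. Gaps between the power of efficient and unrestricted tests are known in other problems, such as sparse principal components (Berthet and Rigollet \cite{BR}). We know of no published result of this kind for conditional tests in log-linear models.

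The paper is arranged as follows. Section \ref{sec:prelim} contains definitions and two lemmas. We treat the tractable cases in Section \ref{sec:three}, the loss of power for $T\ge4$ in Section \ref{sec:power}, and data from $H_0$ in Section \ref{sec:null}. In Section \ref{sec:disc} we discuss the scope of the results.

\section{Exact tests of THMC model}
\label{sec:prelim}

\subsection{Conditional tests and efficient exact tests}

The data form a table $x=\{x(\omega)\}$ of path frequencies. The sufficient statistic $b(x)$ of $\bar H_0$ consists of the initial frequencies $x^1_i$ and the total transition counts $x^+_{ij}$. The nonnegative integer tables with a given $b$ form a \emph{fiber}, and an integer array $z$ with $b(z)=0$ is a \emph{move}. Under $\bar H_0$ the conditional distribution on a fiber is
\[
h(x)\propto 1\Big/\prod_\omega x(\omega)!.
\]
The exact $p$-value of a statistic $D$ is $P_D(x)=h\{y: D(y)\ge D(x)\}$, where $y$ ranges over the fiber of $x$.

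Let $\tilde x$ and $\hat m$ be the maximum likelihood fits under $H_1$ and under the closure of $\bar H_0$. The table $\hat m$ minimizes $\sum y\log y$ among the nonnegative real tables $y$ with $b(y)=b(x)$. Its support contains the support of each such $y$, and $\sum y\log\hat m$ is the same for all of them. Pearson's statistic and the likelihood ratio statistic are
\[
\chi^2(x)=\sum_\omega\frac{(\tilde x(\omega)-\hat m(\omega))^2}{\hat m(\omega)},
\qquad
G^2(x)=2\sum_\omega x(\omega)\log\frac{\tilde x(\omega)}{\hat m(\omega)},
\]
with sums over the support of $\hat m$. In Sections \ref{sec:power} and \ref{sec:null}, $D$ denotes either of them.

A randomized test with rejection probability $\phi(x)$ is \emph{exact of level $\alpha$} if
\begin{equation}
\label{eq:exact}
\sum_{x\in\mathcal F}h(x)\phi(x)\le\alpha\qquad\text{for every fiber }\mathcal F.
\end{equation}
This class contains the tests of \cite{BC} for any statistic and any set of moves. By completeness of $b$, it also contains every test whose rejection probability equals $\alpha$ throughout $\bar H_0$ (\cite[Section 4.3]{LR}). A test or an algorithm is \emph{efficient} if it runs in randomized time polynomial in $S$, $T$ and $N$. In our lower bounds it may also be told the distribution from which the data were drawn. A test must then satisfy (\ref{eq:exact}) whatever it is told.

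The level $\alpha\in(0,1)$ is fixed throughout. We ignore errors in generating random numbers, which can be made exponentially small. The Euclidean norm is denoted by $\|\cdot\|$.

\subsection{Fibers with a prescribed lattice of moves}

The following lemma realizes the kernel of any integer matrix as the set of moves on the support of a homogeneous chain.

\begin{lemma}
\label{lem:embed}
Let $T\ge4$. Let $M$ be an integer matrix with $R$ rows and $k$ columns, and let the integer $w\ge1$ bound the $\ell_1$ norm of each column. Suppose that $S\ge R+1+6wk+T$. In time polynomial in $S$ we can construct a set $\Omega$ of $K=12wk$ paths, a partition of $\Omega$ into blocks $\Omega_1,\dots,\Omega_k$ of size $12w$, and signs $\sigma(\omega)=\pm1$ summing to zero in each block, with the following properties. For $y\in\R^k$ put $z_y(\omega)=\sigma(\omega)y_e$, $\omega\in\Omega_e$.
\begin{enumerate}
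\item[(a)] If $x$ is supported on $\Omega$, then so is every nonnegative real table with the same sufficient statistic. The moves supported on $\Omega$ are exactly the $z_y$ with $y\in\Z^k$ and $My=0$.
\item[(b)] Every distribution on $\Omega$ belongs to $H_1$. In particular $\tilde x=x$ for tables on $\Omega$.
\item[(c)] The uniform distribution on $\Omega$ belongs to $H_0$. Each block contains a path $\omega_0$ with $\sigma(\omega_0)=1$ such that, for $\theta>0$,
\begin{equation}
\label{eq:tilt}
q(\omega)=\frac{1+\theta\,1\{\omega=\omega_0\}}{K+\theta},\qquad\omega\in\Omega,
\end{equation}
is a chain whose transition matrices coincide except for one row at one time.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $T=4$. Append to $M$ a row with index $0$, equal to minus the sum of the other rows. This does not change the kernel. Column $e$ can now be written as
\[
\sum_{l\in\Z/2w\Z}(-1)^l\,\delta_{u(e,l)},
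\]
where $\delta_u$ is the unit vector of row $u$. Indeed it is a sum of at most $w$ terms $\pm(\delta_u-\delta_0)$, and we can add terms $\delta_0-\delta_0$.

We take a \emph{target} state $c=(e,l)$ for each $e$ and $l$, and \emph{source} states of three types. For each row $u$ there is a source of type 1, adjacent to the targets with $u(e,l)=u$. For each $(e,l)$ there is a source adjacent to $(e,l)$ and $(e,l+1)$. It has type 2 if $l$ is even and type 3 if $l$ is odd. Thus every target $c$ is adjacent to exactly one source $r_i(c)$ of each type $i$. A source of type $i$ is \emph{active} at the times $i$ and $i+1$, read modulo 3 in $\{1,2,3\}$. We also take a state $\bar c$ for each target $c$, and four states $a,a',a'',o$.

For adjacent $r,c$ and a time $t$ at which $r$ is active, define the path $\omega(r,c,t)$ by
\[
\omega(r,c,1)=(r,c,\bar c,o),\quad
\omega(r,c,2)=(a,r,c,\bar c),\quad
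\omega(r,c,3)=(a',a'',r,c).
\]
Let $\Omega$ be the set of these paths, and let $\Omega_e$ consist of those with a target $(e,l)$. For $c=(e,l)$, give $\omega(r_i(c),c,t)$ the sign $(-1)^l$ if $t=i$ and the opposite sign otherwise.

(a) A path whose initial state and transitions all occur in $\Omega$ belongs to $\Omega$. This gives the first assertion. Now regard an array $z$ on $\Omega$ as a three-way array $z(r,c,t)$. The count of $r\to c$ is $\sum_tz(r,c,t)$. The initial frequency of $r$ and the counts of $a\to r$ and $a''\to r$ are the sums $\sum_cz(r,c,t)$, $t=1,2,3$. The counts of $\bar c\to o$ and $c\to\bar c$ are $\sum_rz(r,c,1)$ and $\sum_r(z(r,c,1)+z(r,c,2))$. The other components of $b(z)$ are sums of these. Hence $b(z)=0$ if and only if all line sums of $z(r,c,t)$ vanish.

The sums over $t$ and over $r$ vanish if and only if for each $c$ there is a number $y_c$ with
\[
z(r_i(c),c,i)=y_c,\qquad z(r_i(c),c,i+1)=-y_c,\qquad i=1,2,3.
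\]
The sums over $c$ at the sources of types 2 and 3 then vanish if and only if $y_{(e,l)}=(-1)^ly_e$ for some $y_e$. At the source of row $u$ these sums are $\pm(My)_u$.

(b) At each time, the current state of a path in $\Omega$ determines either its past or its future. So past and future are conditionally independent under any distribution on $\Omega$.

(c) Let each source $r$ move uniformly to one of its $\deg r$ adjacent targets. Give initial probability $1/3$ to each of $a,a'$, and $\deg r/K$ to each source active at time 1. Let $a$ and $a''$ move with probabilities $3\deg r/K$ to the sources active at times 2 and 3, respectively. The other transitions are deterministic, and $o$ and all unused states are absorbing. Every path in $\Omega$ then has probability $1/K$. Take $\omega_0=\omega(r_3(c),c,1)$, where $c=(e,l)$ with $l$ odd. Passing to (\ref{eq:tilt}) changes only the initial distribution and the row of $r_3(c)$ at time 1.

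For $T>4$, put the same sequence of $T-4$ new states in front of every path. The transitions out of the last new state take the place of the initial distribution and the initial frequencies.
\end{proof}

\begin{example}
Let $My=0$ be the system $y_{e+1}=2y_e$, $1\le e<k$. We can take $w=3$, $T=4$ and $S=19k+4$. By (a), every Markov basis contains a nonzero multiple of $z_y$ with $y=(1,2,\dots,2^{k-1})$. Since $\omega(r,c,t)$ is the only path in $\Omega$ using $r\to c$ at time $t$, this move changes the frequency of some transition at some time by at least $2^{k-1}$. An extended simple loop in the sense of \cite[Section 6]{TH} changes it by at most one. Hence the stronger conjecture made there, that sums of at most $S$ such loops form a Markov basis, fails for $T=4$ and $S=175$.
\end{example}

\subsection{Tables close to the uniform table}

For tables of total $N\ge2$ on the set $\Omega$ of Lemma \ref{lem:embed}, put
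\[
\lambda=N/K,\qquad d(x)=\|x/\lambda-\one\|^2.
\]
Near the uniform table, the outcome of the conditional test is governed by $d$.

\begin{lemma}
\label{lem:near}
There is an absolute constant $C$ with the following property. Let $x$ be a table on $\Omega$, and let $\rho,\Delta>0$ satisfy
\begin{equation}
\label{eq:near}
d(x)\le\rho^2,\qquad C\Bigl(\rho^3+\frac{K^2\log N}{N}\Bigr)\le\Delta\le\rho^2.
\end{equation}
\begin{enumerate}
\item[(a)] If the fiber of $x$ contains a table $x'$ with $d(x')\le d(x)-\Delta$, then $P_D(x)\le1/N$ for $D=\chi^2$ and for $D=G^2$.
\item[(b)] If $d(y)\ge d(x)+\Delta$ for all other $y$ in the fiber, then $h(x)\ge1-1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants are absolute. We take $C$ large, so that $\rho\le1/C$ is small. For nonnegative real tables $y,m$ of equal total with $m>0$, Taylor's formula gives
\begin{equation}
\label{eq:taylor}
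2\sum y\log\frac ym=(1+O(\tau))\sum\frac{(y-m)^2}{m}
\quad\text{if }\max_\omega\Bigl|\frac{y(\omega)}{m(\omega)}-1\Bigr|\le\tau\le\frac12.
\end{equation}
The left side is convex in $y$ with minimum at $m$, so it increases along rays from $m$. Put $\Psi(y)=2\sum y\log(y/\lambda)$. Taking $m=\lambda\one$ we get
\begin{align}
\Psi(y)&=\lambda\bigl(d(y)+O(\rho^3)\bigr)&&\text{if }d(y)\le2\rho^2,\label{eq:psi1}\\
\Psi(y)&\ge\lambda\bigl(\min\{d(y),2\rho^2\}-O(\rho^3)\bigr)&&\text{for all }y.\label{eq:psi2}
\end{align}

For $0\le j\le N$ we have $0\le\log j!-(j\log j-j)\le\log(eN)$. Hence
\[
h(y)/h(y')\le(eN)^K\exp\bigl\{-(\Psi(y)-\Psi(y'))/2\bigr\}
\]
for $y,y'$ in the fiber. The fiber has at most $(N+1)^K$ elements, and $\lambda\Delta\ge CK\log N$. So for each $y'$ in the fiber,
\begin{equation}
\label{eq:tail}
h\{y:\Psi(y)\ge\Psi(y')+\lambda\Delta/2\}\le\bigl(eN(N+1)\bigr)^Ke^{-\lambda\Delta/4}\le1/N.
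\end{equation}
Part (b) follows from (\ref{eq:psi1}), (\ref{eq:psi2}) and (\ref{eq:tail}) with $y'=x$.

For (a) we claim that on the fiber
\begin{equation}
\label{eq:order}
D(y)\ge D(x)\quad\Longrightarrow\quad\Psi(y)\ge\Psi(x)-O(\lambda\rho^3).
\end{equation}
By Lemma \ref{lem:embed}(b), $G^2(y)=\Psi(y)-\Psi(\hat m)$ for all nonnegative real $y$ with $b(y)=b(x)$. This proves the claim for $G^2$. For $\chi^2$, note that $\Psi(\hat m)\le\Psi(x)$, so $d(\hat m)\le2\rho^2$ by (\ref{eq:psi1}) and (\ref{eq:psi2}). Thus $\hat m\ge\lambda/2$ on $\Omega$ and $\chi^2(x)=O(\lambda\rho^2)$. If $\chi^2(y)\ge\chi^2(x)$, choose $y''$ on the segment from $\hat m$ to $y$ with $\chi^2(y'')=\chi^2(x)$. Then (\ref{eq:taylor}) applies to both $x$ and $y''$, with $m=\hat m$ and $\tau=O(\rho)$. Therefore
\[
G^2(y)\ge G^2(y'')\ge G^2(x)-O(\lambda\rho^3),
\]
which proves (\ref{eq:order}). Finally $\Psi(x)\ge\Psi(x')+\lambda\Delta-O(\lambda\rho^3)$ by (\ref{eq:psi1}). Now (a) follows from (\ref{eq:order}) and (\ref{eq:tail}) with $y'=x'$.
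\end{proof}

\section{Efficient tests for length three or a fixed state space}
\label{sec:three}

In this section we check that both cases treated in \cite{TH} are tractable for all data. We use the theorem of Jerrum, Sinclair and Vigoda \cite{JSV}: if a bipartite graph has a perfect matching, one can be sampled within total variation distance $\delta$ of the uniform distribution, in time polynomial in the size of the graph and $\log(1/\delta)$.

\begin{theorem}
\label{thm:easy}
Suppose that $T=3$, or that $S$ is fixed. For any table $x$, the distribution $h$ on its fiber can be sampled within total variation distance $\delta$ in time polynomial in $S,T,N$ and $\log(1/\delta)$.

Moreover, fix $0<\varepsilon<\alpha/3$, and let $D$ be $G^2$ or any statistic whose values on a fiber can be compared in polynomial time. Then $P_D(x)$ can be efficiently estimated within $\varepsilon$ with probability at least $1-\varepsilon$. There is an efficient exact test of level $\alpha$ which rejects with probability at least $1-\varepsilon$ whenever $P_D(x)\le\alpha-3\varepsilon$.
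\end{theorem}

\begin{proof}
Let $T=3$. The state frequencies at time 2 are fixed by $x^2_j=\sum_kx^+_{jk}-x^1_j$. Label the $2N$ observed transitions, and consider their partitions into $N$ paths with the given initial frequencies. A table $y$ in the fiber arises from $\prod x^+_{ij}!/\prod y(\omega)!$ partitions, so it suffices to sample a uniform partition. A partition is specified by two choices. The first is the set $F$ of transitions used at time 1, of which $x^1_i$ leave $i$ and $x^2_j$ enter $j$. The second is, for each $j$, a bijection between the $x^2_j$ members of $F$ entering $j$ and the $x^2_j$ non-members leaving $j$. The number of bijections does not depend on $F$, so we only need a uniform $F$.

For this we use Tutte's reduction to matchings. For each labelled transition $i\to j$ take two adjacent vertices. Join the first to $x^1_i$ left copies of $i$ and the second to $x^2_j$ right copies of $j$, the copies being shared by all transitions. This graph is bipartite. In a perfect matching, the transitions whose two vertices are not matched together form an admissible $F$, and each $F$ arises $\prod x^1_i!\prod x^2_j!$ times. Now apply \cite{JSV}.

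Let $S$ be fixed. Under $h$ the ordered sample is uniform among the sequences of $N$ paths with statistic $b$. Read its $NT$ symbols in order. The number of completions depends only on the position, the current state and the remaining counts. There are $(NT+1)^{O(S^2)}$ such triples, so we can sample by dynamic programming.

Comparing two values of $G^2$ on a fiber means comparing two maximized likelihoods under $H_1$, which are rational numbers of polynomial length. Repeated sampling gives the estimate of $P_D(x)$. Reject when the estimate is at most $\alpha-2\varepsilon$. On each fiber this has probability at most $h\{P_D\le\alpha-\varepsilon\}+\varepsilon\le\alpha$.
\end{proof}

\section{Loss of power for length four or more}
\label{sec:power}

\subsection{Tests with the same sample size}

\begin{theorem}
\label{thm:np}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $T\ge4$, $\varepsilon>0$ and an efficient exact test of level $\alpha$. Then for infinitely many $S$ there are a chain $q\in H_1$ and a sample size $S^7\le N\le S^8$ such that, for $N$ paths drawn from $q$,
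\[
\Pr\{P_D(x)\le1/N\}\ge1-\varepsilon,\qquad
\Pr\{\text{the test rejects}\}\le\alpha+\varepsilon.
\]
\end{theorem}

\begin{proof}
We reduce from the NP-complete exact cover problem \cite{Karp}, in the manner of the usual hardness proofs for the closest lattice vector. An instance is a 0--1 matrix $A$ with at most $n$ rows, at most $n$ columns and no zero column. The question is whether $Au=\one$ has a 0--1 solution. We may assume that $n$ is large.

Let $S$ be the power of two with $n^3\le S<2n^3$, and define $\ell$ by $2^\ell=S^5$. Take unknowns $y_{i,l}$, where $0\le l\le\ell$ and $i$ is either $0$ or a column of $A$. Let $My=0$ be the system
\[
A\,(y_{i,0})_{i\ge1}=y_{0,0}\one,\qquad y_{i,l+1}=2y_{i,l}\quad(0\le l<\ell).
\]
Its integer solutions are $y_{i,l}=2^lu_i$ with $A(u_i)_{i\ge1}=u_0\one$. Lemma \ref{lem:embed} applies with $w=n+3$ and $K=O(n^2\log n)\le S$. Put
\[
\lambda=S^7,\quad N=K\lambda,\quad\theta=2^\ell/\lambda=S^{-2},\quad\rho=S^{-3/2},\quad\Delta=\theta^2/4.
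\]
The bounds on $\Delta$ in (\ref{eq:near}) hold for large $n$.

Let $t_0=3/4$, $t_i=1/2$ for $i\ge1$, and $v_{i,l}=2^lt_i$. Define $q=(\lambda\one-z_v)/N$. This is a probability distribution on $\Omega$, so $q\in H_1$. For a solution $y$ as above,
\[
d(Nq+z_y)=\kappa\sum_i(u_i-t_i)^2,\qquad
\kappa=\frac{12w}{\lambda^2}\sum_{l=0}^{\ell}4^l\in[\theta^2,16w\theta^2].
\]
In particular $d(Nq)=O(n^2\theta^2)\le\rho^2/4$, and
\[
d(Nq+z_y)-d(Nq)=\kappa\Bigl\{u_0\bigl(u_0-\tfrac32\bigr)+\sum_{i\ge1}u_i(u_i-1)\Bigr\}.
\]
The expression in braces equals $-1/2$ if $u_0=1$ and $(u_i)_{i\ge1}$ is an exact cover. It is at least $1$ for every other nonzero solution. This is clear if $u_0\notin\{0,1\}$. If $u_0\in\{0,1\}$, then some $u_i$ lies outside $\{0,1\}$ and contributes at least $2$; for $u_0=0$ we use that $A$ has no zero column.

Draw $N$ paths from $q$ and put $\xi=(x-Nq)/\lambda$. Since $\E\|\xi\|^2\le N/\lambda^2\le S^{-6}$, we have
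\[
\|\xi\|\le\theta^2/(24\rho)=S^{-5/2}/24
\]
with probability $1-o(1)$. Assume this. For every $y$, the square roots of $d(x+z_y)$ and $d(Nq+z_y)$ differ by at most $\|\xi\|$. Hence $d(x)\le\rho^2$, and $d(x+z_y)$ is within $\theta^2/8$ of $d(Nq+z_y)$ whenever the latter is at most $\rho^2$.

\medskip
\noindent\textbf{Case 1.} An exact cover exists. For the corresponding $y$,
\[
d(x+z_y)\le d(x)-\theta^2/2+\theta^2/4=d(x)-\Delta.
\]
The table $x+z_y$ is positive on $\Omega$, because $d(x+z_y)<1$. By Lemma \ref{lem:near}(a), $P_D(x)\le1/N$.

\medskip
\noindent\textbf{Case 2.} No exact cover exists. For every nonzero solution $y$,
\[
d(x+z_y)\ge\Bigl(\sqrt{d(Nq)+\theta^2}-\|\xi\|\Bigr)^2\ge d(Nq)+\theta^2-2\rho\|\xi\|\ge d(x)+\Delta.
\]
By Lemma \ref{lem:near}(b), $h(x)\ge1-1/N$. Then (\ref{eq:exact}) gives $\phi(x)\le\alpha/(1-1/N)$.

\medskip
Thus the test rejects with probability at most $\alpha+o(1)$ in Case 2. If the theorem failed, it would reject with probability more than $\alpha+\varepsilon$ in Case 1, for all large $n$. We can construct $q$ and sample from it in polynomial time. Repeating the test on independent samples would therefore put exact cover in BPP.
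\end{proof}

\subsection{Tests with a larger sample size}

Theorem \ref{thm:np} leaves open that an efficient test catches up when it is given more data. To exclude this we use a stronger assumption.

Let $Q$ be a prime, and let $U$ be a uniformly random $3n\times n$ matrix over $\Z/Q\Z$. We call the pair $(U,v)$ \emph{uniform} if $v$ is an independent uniform vector. We call it \emph{planted} if $v=Us+\eta \bmod Q$, where $s$ is uniform and $\eta$ has independent normal entries of mean zero and variance $n$, rounded to integers.

\begin{quote}
\textbf{LWE assumption.} Fix an integer $c\ge2$, and let $Q$ be the least prime with $Q\ge n^c$. For every randomized algorithm running in time polynomial in $n$, the difference between its probabilities of accepting a planted pair and a uniform pair tends to zero.
\end{quote}

This is a standard assumption of lattice cryptography. Regev \cite{Regev} derived it from the worst-case hardness, for quantum algorithms, of approximating lattice problems within polynomial factors.

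The next lemma combines Kannan's embedding \cite{Kannan} with a binary expansion. The idea of making an injective map indistinguishable from a many-to-one map comes from the lossy functions of Peikert and Waters \cite{PW}. Here the map is $x\mapsto b(x)$.

\begin{lemma}
\label{lem:lwe}
Fix $T\ge4$ and an integer $\nu\ge5$. Let $S=n^4$, and let $Q$ be the least prime with $Q\ge S^{2\nu}$. From $(U,v)$ we can compute in polynomial time a matrix $M$ to which, for large $n$, Lemma \ref{lem:embed} applies with $S$ states and $K\le S$. With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] If $(U,v)$ is planted, there is a move $z^*=z_y$ with $y_1=1$ and $\|z^*\|\le S$.
\item[(b)] If $(U,v)$ is uniform, every table on $\Omega$ with $N\le S^\nu$ is the only element of its fiber.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the lattice
\[
\Lambda=\{u=(u_0,u')\in\Z\times\Z^{3n}: u'-u_0v\in U\Z^n+Q\Z^{3n}\}.
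\]
Modulo $Q$ it is a nonzero linear subspace. Gaussian elimination gives a $3n\times(3n+1)$ matrix $H$ with entries in $\{0,\dots,Q-1\}$ such that $u\in\Lambda$ if and only if $Hu=Qg$ for some $g\in\Z^{3n}$. Expand in binary
\[
(H,\,-QI)=\sum_{l=0}^{L-1}2^lB_l,\qquad L=\lfloor\log_2Q\rfloor+1,
\]
where the left part of $B_l$ is a 0--1 matrix and the right part is $0$ or $-I$. Let $My=0$ be the system
\[
B_l\binom ug+f_l=2f_{l+1},\qquad0\le l<L,
\]
in the unknowns $y=(u,g,f_1,\dots,f_{L-1})$, with $f_0=f_L=0$. The first coordinate of $y$ is $u_0$.

Summing these equations with weights $2^l$ gives $Hu=Qg$. Conversely, if $Hu=Qg$, the unique choice
\[
f_l=\sum_{j<l}2^{j-l}B_j\binom ug=-\sum_{j\ge l}2^{j-l}B_j\binom ug
\]
is integral. So $y\mapsto u$ is an isomorphism from the integer kernel of $M$ onto $\Lambda$. We have $\|g\|_\infty\le4n\|u\|_\infty$, and the first formula for $f_l$ gives $\|y\|_\infty\le8n\|u\|_\infty$. The numbers $R,k,w$ are all $O(n\log n)$. Hence $K$ and the number of states needed are $O(n^2\log^2n)$.

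(a) We have $(1,\eta)\in\Lambda$, and $\|\eta\|_\infty\le n$ with probability $1-o(1)$. The corresponding move has norm at most $8n^2\sqrt K=O(n^3\log n)$.

(b) Two distinct tables in one fiber give a nonzero $u\in\Lambda$ with $\|u\|_\infty\le N\le\sqrt Q$. Then $u'\equiv u_0v+Us'$ for some $s'$, and $(u_0,s')\not\equiv0$ modulo $Q$. For each nonzero residue $(u_0,s')$, the vector $u_0v+Us'$ is uniform modulo $Q$. So the probability that such a $u$ exists is at most
\[
Q^{n+1}\bigl(3/\sqrt Q\bigr)^{3n}=Q\bigl(27/\sqrt Q\bigr)^n=o(1).\qedhere
\]
\end{proof}

In the next two theorems, probabilities are taken over the chain, the sample and the coin tosses of the algorithm, and limits are as $n\to\infty$.

\begin{theorem}
\label{thm:power}
Assume LWE. Fix $T\ge4$ and an integer $\nu\ge11$. We can generate in polynomial time a random chain $q\in H_1$ on $S=n^4$ states, whose transition matrices coincide except for one row at one time, with the following properties.
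\begin{enumerate}
\item[(a)] For $N=S^{11}$ paths drawn from $q$, we have $P_D(x)\le1/N$ with probability $1-o(1)$.
\item[(b)] For $N=S^\nu$ paths drawn from $q$, every efficient exact test of level $\alpha$ rejects with probability at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given any pair $(U,v)$, construct $\Omega$ by Lemma \ref{lem:lwe}, and define $q$ by (\ref{eq:tilt}) with $\omega_0\in\Omega_1$ and $\theta=S^{-3}$. The chain of the theorem is the one obtained from a planted pair.

(a) Fix a pair for which Lemma \ref{lem:lwe}(a) holds, so that $z^*(\omega_0)=1$ and $\sum z^*=0$. Put $\zeta=x/\lambda-\one$. Then
\[
\|\E\zeta\|\le\theta,\qquad
\langle\E\zeta,z^*\rangle=\frac{\theta K}{K+\theta},\qquad
\E\|\zeta-\E\zeta\|^2\le\frac{K^2}{N}\le S^{-9}.
\]
So with probability $1-o(1)$ we have $\|\zeta-\E\zeta\|\le\theta/(4S)$, and hence $\|\zeta\|\le2\theta$ and $\langle\zeta,z^*\rangle\ge\theta/2$. Since $\lambda\ge S^{10}$, there is an integer $j$ such that $\tau=j/\lambda$ lies between $\theta/(4S^2)$ and $\theta/(2S^2)$. For $x'=x-jz^*$ we obtain
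\[
d(x')=\|\zeta-\tau z^*\|^2\le d(x)-\tau\theta+\tau^2S^2\le d(x)-\frac{\theta^2}{8S^2}.
\]
In particular $x'$ is positive on $\Omega$, so it lies in the fiber. Lemma \ref{lem:near}(a) applies with $\rho=2S^{-3}$ and $\Delta=S^{-8}/8$, because $\rho^3+K^2N^{-1}\log N=O(S^{-9}\log S)$.

(b) Consider the algorithm which, given $(U,v)$, constructs $q$, draws $S^\nu$ paths, runs the test and accepts the pair if the test rejects. It runs in time polynomial in $n$. On a fiber with one element, (\ref{eq:exact}) says that $\phi(x)\le\alpha$. By Lemma \ref{lem:lwe}(b), a uniform pair is therefore accepted with probability at most $\alpha+o(1)$. By the LWE assumption the same holds for a planted pair.
\end{proof}

The proof of (b) uses (\ref{eq:exact}) only on fibers with one element. So it also covers ordinary Monte Carlo $p$-values computed from any efficient walk on the fiber, since these equal one on such a fiber.

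\section{Hardness for data from a homogeneous chain}
\label{sec:null}

In this section we show that the test is hard to perform even when the null hypothesis is true. Call a homogeneous chain \emph{flat} if its path distribution is uniform on a set of at most $S$ paths. For a flat chain and $N=S^\nu$, every possible path has expected frequency at least $S^{\nu-1}$.

\begin{theorem}
\label{thm:null}
Assume LWE. Fix $T\ge4$ and an integer $\nu\ge5$, and let $N=S^\nu$. We can generate in polynomial time a random flat chain $p\in H_0$ on $S=n^4$ states such that, for a sample $x$ of $N$ paths from $p$, the following hold.
\begin{enumerate}
\item[(a)] $P_D(x)$ converges in distribution to the uniform distribution on $[0,1]$.
\item[(b)] Every efficient algorithm which is given $p$ and $x$ finds a second table in the fiber of $x$ with probability $o(1)$.
\end{enumerate}
Moreover, there is no efficient algorithm which, for every flat chain, given the chain and $N$ paths drawn from it, estimates $P_D(x)$ within $1/10$ with probability at least $2/3$.
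\end{theorem}

\begin{proof}
Given $(U,v)$, let $p$ be the uniform distribution on the set $\Omega$ of Lemma \ref{lem:lwe}. It is flat by Lemma \ref{lem:embed}(c). Again the chain of the theorem comes from a planted pair.

(a) Fix a pair for which Lemma \ref{lem:lwe}(a) holds. We first show that the law of $x$ is almost invariant under adding $z^*$. Take two paths $\omega,\omega'\in\Omega$, and condition on all other frequencies. Then $m=x(\omega)+x(\omega')$ is fixed and $x(\omega)$ is binomial with parameters $m$ and $1/2$. The total variation distance between this law and its shift by one equals its largest point probability, which is at most $(m+1)^{-1/2}$. Since $m$ is binomial with parameters $N$ and $2/K$, we have $\E(m+1)^{-1}\le K/N$. So moving one count from $\omega'$ to $\omega$ changes the law of $x$ by at most $\sqrt{K/N}$. The move $z^*$ is a sum of at most $\|z^*\|_1\le S^{3/2}$ such steps. Hence the laws of $x$ and $x+z^*$ are within
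\[
S^{3/2}\sqrt{K/N}\le S^{-1/2}
\]
in total variation.

Fix $\beta\in(0,1)$. In each fiber on $\Omega$, take the tables at which $D$ is largest subject to $P_D>\beta$. Let $B$ be the union of these sets over all fibers. By the definition of $P_D$,
\[
\beta-\Pr\{x\in B\}\le\Pr\{P_D(x)\le\beta\}\le\beta.
\]
The nonnegative tables on a line $\{x+jz^*:j\in\Z\}$ belong to one fiber. By Lemma \ref{lem:embed}(b), $D$ is strictly convex along this line. So the line contains at most two elements of $B$. For every positive integer $J$ it follows that
\[
2\ge\sum_{j=0}^{J-1}\Pr\{x+jz^*\in B\}\ge J\Pr\{x\in B\}-J^2S^{-1/2}.
\]
Taking $J=S^{1/4}=n$ gives $\Pr\{x\in B\}\le3/n$, which proves (a).

(b) We can check efficiently whether an output is a second table in the fiber. For a uniform pair, such a table exists with probability $o(1)$ by Lemma \ref{lem:lwe}(b). By the LWE assumption, the algorithm also succeeds with probability $o(1)$ for a planted pair.

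Finally, suppose that an estimator as in the last assertion exists. Given $(U,v)$, construct $p$, draw $x$, and accept if the estimate is at least $9/10$. For a uniform pair, $P_D(x)=1$ with probability $1-o(1)$, so we accept with probability at least $2/3-o(1)$. For a planted pair, by (a) we accept with probability at most
\[
1/3+\Pr\{P_D(x)\ge4/5\}=8/15+o(1).
\]
This contradicts the LWE assumption and completes the proof.
\end{proof}

By (b), any efficient walk on the fiber started at these data never leaves its starting point, with probability $1-o(1)$. This holds even if its moves are chosen after looking at the data and at the true chain.

\section{Discussion and a problem for stationary chains}
\label{sec:disc}

Our lower bounds concern specially constructed chains with many states, and we have not tried to optimize the exponents. They exclude a general efficient method, and say nothing against the method of \cite{TH} for a particular small data set. The zeros in the transition matrices are not essential. Mixing the initial distribution and all rows with the uniform distribution, with weight $1/(SNT)$, changes the law of the sample by at most $1/S$. The proof of Lemma \ref{lem:embed} identifies our fibers with fibers of three-layer tables with fixed line sums. So the hardness results have counterparts for exact tests of no three-factor interaction in such tables.

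The requirement (\ref{eq:exact}) is essential in Theorem \ref{thm:power}. Knowing the exceptional state, one can record its exits at the exceptional time in half of the paths, and its exits at its other active time in the other half. Fisher's test on these two records has level $\alpha$ under $H_0$ and detects $q$. It does not condition on $b$, and so it is not covered by the theorem.

Theorem \ref{thm:null} uses a cryptographic assumption, and we do not expect that $\mathrm{NP}\not\subseteq\mathrm{BPP}$ can easily replace it. Sampling from the fiber of null data amounts to finding a random preimage of $b$ under an efficient map from random bits. Hardness of such problems is tied to the existence of one-way functions (Impagliazzo and Luby \cite{IL}).

Finally, our homogeneous chains start far from equilibrium, and this is what restricts each source to two times. We do not know whether the exact $p$-value is hard to approximate for samples from a \emph{stationary} homogeneous chain, for any length $T\ge4$.

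\end{document}
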